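# LOW RESISTANCE, NOISY GENERATOR: THE BEST TRAINING PATH IN A GAUSSIAN CHAIN MODEL OF CONSISTENCY TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistency tuning learns from noisy pairs. Uniform Consistency Tuning (UCT) was derived from a noiseless chain model, in which a training path is judged by its resistance. We restore the gradient noise and determine how far any training path can lower the one-step error. We take one-dimensional Gaussian data, one weight per noise level, comparable gaps and the squared loss. Training makes $n$ stochastic gradient updates from worst-case bounded initial weights, with a path that is fixed over the run. With the best number of levels and the best deterministic learning-rate schedule, the following hold. (i) For a path whose density is bounded above and below, such as UCT's, the last iterate has mean squared error of order $n^{-4/5}$. (ii) Skipping a vanishing share of the updates, all just below the start level, lowers this to order $(\log n)^{1/3}/n$. (iii) No path achieves a better order. (iv) Averaging the weights over a window of $m$ updates replaces each rate by its minimum with $(nm)^{-1/2}$. In this model, UCT's path is therefore optimal in order when the window is proportional to the run, and polynomially suboptimal when the window is fixed.

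## 1 INTRODUCTION

A consistency model generates in one step, and it is trained to give the same output at neighbouring noise levels (Song et al., 2023). Easy Consistency Tuning (ECT; Geng et al., 2025) obtains such a model by fine-tuning. Anonymous (2027) calls a pair of neighbouring levels a link, and the distribution of training levels the training path. In that paper's chain model, raising the rate of a link never increases the generator's error from ordered initial errors. The sum of the inverse rates, called the resistance, bounds the training time. This analysis leads to UCT, which gives more training to the links just below the start level.

The chain model uses exact gradients. Actual gradients stay noisy at the end of training, because the two inputs of a pair need not lie on one probability-flow trajectory. We ask how good the generator can become under this noise, and which path achieves it. We answer both questions, up to constant factors, for the Gaussian example of Anonymous (2027, Appendix A.2), with one weight per level and the squared loss. The mean dynamics of this example are exactly the chain model in discrete time.

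The answer depends on a quantity that the resistance leaves out. A correction travels up the chain in a random time, whose mean is the resistance $R$. We call the standard deviation $s$ of this time the **spread**. Informally, the final generator averages the noise of a low link over a stretch of training of length $s$, whilst the run must have length at least $R$. It therefore loses a factor $R/s$. When $N$ links are trained equally, this factor is $\sqrt N$. A few rarely trained links can make the spread much larger whilst changing the resistance only by a constant factor.

**Table 1: Order of the best mean squared one-step error** after $n$ updates, under (A1)–(A3) of Section 4. Each entry is both an upper and a lower bound.

| Training path | Last iterate | Average with window $m$ |
|---|---|---|
| ECT, UCT, uniform, least resistance | $n^{-4/5}$ | $\min\{n^{-4/5},(nm)^{-1/2}\}$ |
| Best fixed path | $(\log n)^{1/3}/n$ | $\min\{(\log n)^{1/3}/n,(nm)^{-1/2}\}$ |

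We make three contributions within this model. (i) Lower bound: the factor $R/s$ cannot be removed by any deterministic learning-rate schedule, and averaging removes it only as far as its window allows (Theorem 1). (ii) Construction: we give a path that trains no link more than UCT does and whose last iterate has polynomially smaller error (Theorem 2). (iii) Optimality: the two bounds match for every window and every lower limit on the rates up to that of the uniform path (Theorem 3).

## 2 PRELIMINARIES AND RELATED WORK

We fix a start level $T'>0$ and a constant $\kappa\ge\max\{T',1/T'\}$. All constants, including those hidden by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $T'$ and $\kappa$.

**Links and training paths.** The levels are $T'=t_1>\dots>t_{N+1}\ge0$. Link $j$ joins $t_j$ to $t_{j+1}$ and has gap $\Delta_j=t_j-t_{j+1}$, so link 1 is the top link. A training path selects link $j$ with probability $p_j$, where $\sum_jp_j\le1$. With the remaining probability the update does nothing, but it still counts towards the budget. The rate $\lambda_j=p_j/\Delta_j$ is the mean density of the path on link $j$. When all rates are positive, put

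$$r_j=\frac1{\lambda_j},\qquad R=\sum_{j=1}^Nr_j,\qquad s=\Big(\sum_{j=1}^Nr_j^2\Big)^{1/2}.$$

Then $R$ and $s$ are the mean and standard deviation of $H=\sum_jr_jE_j$, where the $E_j$ are independent $\mathrm{Exp}(1)$ variables.

**The Gaussian example.** The data $x_0$ and the noise $z$ are independent $\mathcal N(0,1)$ variables. The network is

$$f_\theta(x,t_j)=\theta_j\,x\big/\sqrt{1+t_j^2},\qquad\theta_{N+1}=1,$$

and the ideal consistency map has $\theta_j=1$ for every $j$. Update $k$ draws a link $j$ and a fresh pair $(x_0,z)$. It then takes a gradient step of size $\eta_k$ on

$$\frac1{2\Delta_j}\big\{f_\theta(x_0+t_jz,t_j)-\operatorname{sg}f_\theta(x_0+t_{j+1}z,t_{j+1})\big\}^2,\tag{1}$$

where sg stops the gradient. We write $\theta(k)$ for the weights after $k$ updates.

**Averaging and the one-step error.** The generator uses the weight $\bar\theta=\sum_{k=0}^n\omega_k\theta_1(k)$, where the $\omega_k$ are nonnegative and sum to one. The average has **window** $m$, with $1\le m\le n$, if the last $m$ iterates carry at least $3/4$ of the weight. The last iterate has window 1. An exponential moving average (EMA) with decay $\beta$ has window $m$ whenever $m(1-\beta)\ge\log4$.

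The start $\mathcal N(0,1+T'^2)$ matches the noisy data exactly. From this start, the generator has mean squared distance $(\bar\theta-1)^2$ from the ideal map. This is also its squared 2-Wasserstein distance from the data when $\bar\theta\ge0$. We study

$$\mathcal E=\sup_{\theta(0)\in[0,2]^N}\mathbb E(\bar\theta-1)^2.\tag{2}$$

The supremum prevents a schedule from exploiting a known initial error. It includes the pretrained denoiser $x/(1+t^2)$.

**Training dynamics of consistency models.** Geng et al. (2025) observe that small gaps reduce bias but slow training. Song & Dhariwal (2024) give high levels less weight on empirical and heuristic grounds, and Wang et al. (2025) connect consistency training with temporal-difference (TD) learning. Li et al. (2025) bound the generation error in terms of assumed training errors. Shen et al. (2026) and Nath et al. (2026) prove convergence of stop-gradient training for flow maps, and the latter show how the sampling density sets its speed. These two analyses, like the chain model, use exact gradients. Ambrogioni et al. (2026) optimise the noise distribution for diffusion training, whose targets do not depend on the network.

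**Learning rates and averaging.** Averaging is asymptotically optimal for a fixed stochastic approximation problem (Polyak & Juditsky, 1992). For least squares, a decaying learning rate matches it up to logarithms (Ge et al., 2019), and up to constants under suitable spectral conditions (Li et al., 2026; Colomban et al., 2026). Golowich et al. (2020) separate the last iterate from the average in deterministic saddle-point problems. Khamaru et al. (2021) show by simulation that TD can be suboptimal at finite sample sizes. We know of no earlier matching bounds for stochastic consistency training that range over all training paths and all deterministic schedules.

## 3 TAPERED CONSISTENCY TUNING

We call a path **flat** if all its rates lie in $[1/\kappa,\kappa]$. For a real parameter $M\in[1,N]$, we **taper** a flat path by multiplying $p_j$ by

$$w_j=\min\Big\{1,\ \frac MN\Big(1+\frac jM\Big)^{3/2}\Big\}.\tag{3}$$

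Only links with $j<N^{2/3}M^{1/3}$ are affected, and $M=N$ leaves the path unchanged. The learning rate is constant for half of the run and then decays:

$$\frac1{\eta_k}=\frac1{\eta_0}+\frac{(k-\lceil n/2\rceil)_+}{4R},\qquad\eta_0=\frac{c_0}N.\tag{4}$$

Here $R$ is the resistance of the tapered path, and $c_0$ is a small constant.

> **Algorithm 1** Tapered consistency tuning.
> **Input:** a flat path, such as UCT's, a parameter $M$ and a budget $n$.
> **for** $k=1,\dots,n$:
> 1. Draw a link $j$ from the flat path.
> 2. **With probability $1-w_j$, skip this update.**
> 3. Otherwise draw $(x_0,z)$ and take a step of size $\eta_k$ on (1).
>
> **return** $\theta(n)$.

The taper is steep enough to keep the resistance of order $N$. It is also gradual enough that the residual on a slow link does not become a larger source of gradient noise (Appendix A.4).

## 4 THEORY OF NOISY TRAINING PATHS

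**Assumptions.**

- (A1) The data, network and updates are those of the Gaussian example.
- (A2) The gaps are comparable: $1/(\kappa N)\le\Delta_j\le\kappa/N$.
- (A3) The path is the same at every update, and the learning rates $\eta_k\in\mathbb R$ and averaging weights $\omega_k$ are deterministic.

The levels, path, learning rates and averaging weights may all depend on $n$. Equally spaced levels on $[0,T']$ satisfy (A2). For large enough $\kappa$, so does ECT's pairing on a fixed interval $[a,T']$ with $a>0$, as its gaps are scaled down. The proofs are in Appendix A.

**Theorem 1 (A small spread makes a noisy generator).** *Assume (A1)–(A3), and let the average have window $m$. Then $\mathcal E\ge(1-\min_jp_j)^n$. If all rates are positive, then also*

$$\mathcal E\ \gtrsim\ \underbrace{\frac1{N^2}}_{\text{bias of the pairs}}+\underbrace{\frac{R}{N(n+R)}\,\min\Big\{\frac Rs,\sqrt{\frac nm}\Big\}}_{\text{gradient noise and initial error}}.\tag{5}$$

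The proof follows the sensitivity of the generator to the weights backwards in time. Under gradient flow this sensitivity traces a curve, and the noise paid along the rest of the curve defines a norm. Convexity of this norm shows that no finite step, however large, can take a short cut. For a flat path with $N\le n$ and the last iterate, (5) becomes $N^{-2}+\sqrt N/n$, which is at least of order $n^{-4/5}$.

**Theorem 2 (Tapering reduces the noise).** *Assume (A1)–(A3). There are constants $c_0,c_1>0$ with the following properties. Taper any flat path with any $M\in[1,N]$, and let $n\ge16$ and $N^2\le c_1n$.*

*(i) With the schedule (4), the last iterate satisfies*

$$\mathcal E\lesssim\frac1{N^2}+\frac{\sqrt M}n+e^{-c_1Mn/N^2}.$$

*(ii) Let $1\le m\le n$ and $m'=\lceil m/4\rceil$. Use (4) for the first $n-m'$ updates and $\eta_0$ for the rest. Then the plain mean of the last $m'$ iterates satisfies*

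$$\mathcal E\lesssim\frac1{N^2}+\frac{N^2}{nm}+e^{-c_1Mn/N^2}.$$

The slow links at the top act as a moving average of the levels below them. A smaller $M$ lengthens this average, but it also slows the removal of the initial error. Balancing the three terms in (i) gives $M=(\log n)^{2/3}$, and the next theorem shows that this balance is optimal.

For $0\le\mu\le1/T'$, let $\mathcal E^*(n,m,\mu)$ be the infimum of $\mathcal E$ under (A1)–(A3). The infimum ranges over $N$, the levels, the learning rates, the averages with window $m$, and the paths whose rates are all at least $\mu$. The case $\mu=0$ allows every path.

**Theorem 3 (The best error of any training path).** *There is a constant $n_0$ such that, for $n\ge n_0$, $1\le m\le n$ and $0\le\mu\le1/T'$,*

$$\mathcal E^*(n,m,\mu)\ \asymp\ \min\Big\{\frac{\mu^{2/5}}{n^{4/5}}+\frac{(\log n)^{1/3}}n,\ \frac1{\sqrt{nm}}\Big\}.\tag{6}$$

In the noiseless model, a high rate on the least-trained link guarantees fast training. In (6), without a long average, it forces a large error.

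## 5 CONSEQUENCES

**Which training paths help.** On a fixed interval $[a,T']$ with $a>0$, the densities of ECT, UCT and the uniform path are bounded above and below. These paths are therefore flat for large enough $\kappa$. So is the path of least resistance, which has $p_j\propto\sqrt{\Delta_j}$ by the Cauchy–Schwarz inequality. Theorem 3 with $\mu=1/\kappa$ gives the lower bounds in the first row of Table 1. Theorem 2 with $M=N$ attains them, at $N\asymp n^{2/5}$ or $N\asymp(nm)^{1/4}$. The second row is the case $\mu=0$.

**What the resistance misses.** Taper UCT with $M=(\log n)^{2/3}$, and let $N$ be a small multiple of $\sqrt n/(\log n)^{1/6}$. The expected share of skipped updates is at most $n^{-1/6+o(1)}$. No rate increases, so the resistance rises. By Theorem 3(ii) of Anonymous (2027), the noiseless error from any ordered initial error is no smaller at any time. Nevertheless, the last iterate improves on UCT's by a factor of order $n^{1/5}/(\log n)^{1/3}$, even when UCT uses its own best gaps and learning rates.

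**When uniform training is optimal.** For a flat path, a window $m\le n^{3/5}$ does not improve the order of the error. This covers any fixed EMA decay as the budget grows. The error $O(1/n)$ is attainable exactly when $m\gtrsim n$, and flat paths then attain it. The main CIFAR-10 runs of Anonymous (2027) use decay $0.9993$ for 8000 updates, which is a window of about a quarter of the run. Our results therefore do not contradict those experiments.

## 6 CONCLUSION

In the Gaussian chain model, changing a flat training path can lower the last-iterate error from order $n^{-4/5}$ to order $(\log n)^{1/3}/n$, and no further. The improvement requires some links to be trained very rarely, and the links next to the start level suffice. The results concern unshared weights, comparable gaps, the squared loss and plain stochastic gradient steps. They do not cover ECT's unsquared loss, adaptive optimisers or paths that change during the run, and we report no experiments on images.

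## A PROOFS

**Relation to earlier results.** The chain, its representation by a walker, the resistance and the Gaussian example come from Anonymous (2027). The martingale decomposition in A.1 is standard in stochastic approximation (Polyak & Juditsky, 1992). The function $V(P_ue_1)^2$ below plays the role of the forgetting kernel that Li et al. (2026) use to optimise schedules for regression. The first bound of Theorem 1 is the familiar obstruction from an unvisited state, as used by Peng (2026). The new steps are the lower bound through the spread, the taper, and the matching rates.

### A.1 The recursion for the errors

Put $\sigma_j=\Delta_j/(1+t_jt_{j+1})\asymp1/N$. On link $j$, the normalised inputs

$$X=\frac{x_0+t_jz}{\sqrt{1+t_j^2}},\qquad X'=\frac{x_0+t_{j+1}z}{\sqrt{1+t_{j+1}^2}}$$

are standard Gaussians with correlation $(1+\sigma_j^2)^{-1/2}$. Hence $X'=(X+\sigma_jZ)/\sqrt{1+\sigma_j^2}$, where $Z\sim\mathcal N(0,1)$ is independent of $X$. Define

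$$\theta_j^\circ=\prod_{i=j}^N(1+\sigma_i^2)^{-1/2},\qquad b=1-\theta_1^\circ,\qquad q_j=\frac{\theta_j}{\theta_j^\circ}-1,\qquad d_j=q_j-q_{j+1},$$

with $q_{N+1}=0$. Because $\sum_i\sigma_i^2\asymp1/N$, we have $1\lesssim\theta^\circ_j\le1$ and $b\asymp1/N$. The gradient step subtracts $(\eta_k/\Delta_j)X(\theta_jX-\theta_{j+1}X')$ from $\theta_j$. Dividing by $\theta_j^\circ$ gives

$$q_j\leftarrow q_j-\frac{\eta_k}{\Delta_j}\big\{X^2d_j-\sigma_j(1+q_{j+1})XZ\big\}.\tag{7}$$

Given $q$ and $j$, the term in braces has mean $d_j$ and second moment $3d_j^2+\sigma_j^2(1+q_{j+1})^2$.

Define the matrix $A$ by $(Av)_j=\lambda_jv_j-\lambda_{j-1}v_{j-1}$, where $\lambda_0v_0=0$. Then

$$q(k)=(I-\eta_kA^\top)q(k-1)+\zeta_k,$$

where the $\zeta_k$ are martingale differences. For deterministic $v$, with $q$ evaluated at time $k-1$,

$$\eta_k^2\sum_j\frac{\lambda_jv_j^2}{\Delta_j}\sigma_j^2\,\mathbb E(1+q_{j+1})^2\ \le\ \mathbb E\langle v,\zeta_k\rangle^2\ \le\ \eta_k^2\sum_j\frac{\lambda_jv_j^2}{\Delta_j}\,\mathbb E\big\{3d_j^2+\sigma_j^2(1+q_{j+1})^2\big\}.\tag{8}$$

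The upper bound is the second moment of the change in $\langle v,q\rangle$. For the lower bound we subtract its squared conditional mean, which is at most $\eta_k^2\sum_jp_j(v_jd_j/\Delta_j)^2$ because $\sum_jp_j\le1$.

Let $e_1,\dots,e_N$ be the standard basis and put $e_{N+1}=0$. Define deterministic vectors backwards by

$$v^n=\omega_ne_1,\qquad v^{k-1}=(I-\eta_kA)v^k+\omega_{k-1}e_1.$$

Unrolling the recursion for $q$ gives

$$\bar\theta-1=\theta_1^\circ\Big\{\langle v^0,q(0)\rangle+\sum_{k=1}^n\langle v^k,\zeta_k\rangle\Big\}-b.\tag{9}$$

We write $V(v)^2=\sum_j\lambda_jv_j^2$ and $S=\sum_{k=1}^n\eta_k^2V(v^k)^2$.

### A.2 Estimates for the walker

Suppose that all rates are positive, and let $P_u=e^{-uA}$. A walker moves from $j$ to $j+1$ at rate $\lambda_j$ and is removed when it leaves $N$. For $u\ge0$, the vector $P_ue_i$ is its distribution at time $u$ when it starts at $i$. From $i=1$, its lifetime has the law of $H$. Define a norm and a quadratic form by

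$$L(v)=\int_0^\infty V(P_uv)\,du,\qquad W(v)=\int_0^\infty V(P_uv)^2\,du.$$

**Lemma 4.** *For every $v\in\mathbb R^N$:*

*(a) $V(v)^2=\int_0^\infty\{\|AP_uv\|_2^2+\lambda_N^2(P_uv)_N^2\}\,du$.*

*(b) $V(P_uv)\le V(v)$ for $u\ge0$, $W(v)\le RV(v)^2$ and $L(v)\le8RV(v)$.*

*(c) $L(v)\le\sqrt{NR}\,\|v\|_1$.*

*(d) $L(v-\eta Av)\ge L(v)-\eta V(v)$ for every real $\eta$.*

*(e) $W(v-\eta Av)\le W(v)-\frac\eta2V(v)^2$ if $0\le\eta\max_j\lambda_j\le\frac12$.*

*Proof.* (a) Put $g_j=\lambda_j(P_uv)_j$ and $g_0=0$. Then

$$-\frac d{du}V(P_uv)^2=2\sum_jg_j(g_j-g_{j-1})=\sum_j(g_j-g_{j-1})^2+g_N^2.$$

Integrate, using $P_u\to0$ as $u\to\infty$.

(b) The entries $K_{ji}$ of $P_u$ are nonnegative, and $\sum_jK_{ji}\le\mathbb P(H>u)$. The vector $r=(r_j)$ satisfies $Ar=e_1$, so $P_ur=r-\int_0^uP_xe_1\,dx\le r$. By the Cauchy–Schwarz inequality,

$$(P_uv)_j^2\le\Big(\sum_iK_{ji}r_i\Big)\Big(\sum_iK_{ji}\lambda_iv_i^2\Big)\le r_j\sum_iK_{ji}\lambda_iv_i^2.$$

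Multiplying by $\lambda_j$ and summing gives $V(P_uv)^2\le\mathbb P(H>u)V(v)^2$, which proves the first two claims. Because $\mathbb P(H>4R)\le1/4$, the value of $V(P_uv)$ at least halves over each interval of length $4R$. This proves the third.

(c) We have $V(P_ue_i)\le\sum_j\sqrt{\lambda_j}(P_ue_i)_j$, and the walker spends mean time at most $r_j$ at $j$. Hence $L(e_i)\le\sum_j\sqrt{r_j}\le\sqrt{NR}$. Now use the triangle inequality.

(d) For every real $\eta$ we have $L(P_\eta v)=\int_\eta^\infty V(P_uv)\,du$, whose derivative at $\eta=0$ is $-V(v)$. Because $L$ is a norm and $P_\eta v=v-\eta Av+O(\eta^2)$, the function $\eta\mapsto L(v-\eta Av)$ has the same derivative at 0. It is convex, so it lies above its tangent.

(e) The same differentiation for the quadratic form $W$ gives

$$W(v-\eta Av)=W(v)-\eta V(v)^2+\eta^2W(Av).$$

By (a), $W(Av)\le\max_j\lambda_j\int_0^\infty\|AP_uv\|_2^2\,du\le\max_j\lambda_j\,V(v)^2$. □

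### A.3 Proof of Theorem 1

Start from $\theta(0)=0$. If link $j$ is never drawn, then $\theta_1,\dots,\theta_j$ stay zero and the error is 1. This proves the first bound.

For (5), take $q(0)=\pm\operatorname{sign}(v^0)$ with a fair random sign. Both choices give weights in $[0,2]^N$. Averaged over the sign, $\mathbb Eq(k)=0$, so $\mathbb E(1+q_{j+1})^2\ge1$ at every time. The terms in (9) are orthogonal, and $\sigma_j^2/\Delta_j\asymp1/N$. Hence (8) gives

$$\mathcal E\gtrsim\frac1{N^2}+\|v^0\|_1^2+\frac SN.\tag{10}$$

It remains to show that the last two terms cannot both be small. Put

$$h=\frac R4\sqrt{\frac mn},\qquad Q=\frac1h\int_0^hP_u\,du,\qquad\ell(v)=L(Qv).$$

The matrix $Q$ commutes with $A$, satisfies $QA=(I-P_h)/h$, and increases neither $V$ nor $\|\cdot\|_1$. Parts (b)–(d) of Lemma 4 therefore give

$$\ell(Av)\le\frac{16R}hV(v),\qquad\ell(v-\eta Av)\ge\ell(v)-|\eta|V(v),\qquad\ell(v)\le\sqrt{NR}\,\|v\|_1.\tag{11}$$

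**A lower bound on $\ell(e_1)$.** Let $U$ be uniform on $[0,h]$ and independent of $H$. For $u\ge0$, the function $g(u)=\lambda_N(P_uQe_1)_N$ is the density of $H-U$. Cantelli's inequality gives

$$\mathbb P(H\le R-s/2)\le\tfrac45,\qquad\mathbb P(H\ge R+3s)\le\tfrac1{10}.$$

Thus $g$ has mass at least $1/10$ on $J=[R-s/2-h,\ R+3s]$. This interval has length at most $4(s+h)$. It lies in $[R/4,\infty)$, because $s\le R$ and $h\le R/4$. For $0\le u\le R/4$, Lemma 4(a) and the Cauchy–Schwarz inequality give

$$V(P_uQe_1)^2\ge\int_Jg^2\ge\frac1{400(s+h)}.$$

Taking square roots and integrating, we get $\ell(e_1)\ge R/(80\sqrt{s+h})$.

**Following the updates backwards.** The definition of $v^k$ gives

$$v^{n-m}=\Big(\sum_{k\ge n-m}\omega_k\Big)e_1-\sum_{k>n-m}\eta_kAv^k.$$

By the first inequality in (11) and the Cauchy–Schwarz inequality,

$$\ell(v^{n-m})\ge\tfrac34\ell(e_1)-\frac{16R}h\sqrt{mS}=\tfrac34\ell(e_1)-64\sqrt{nS}.$$

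For $1\le k\le n-m$, the second inequality in (11) gives

$$\ell(v^{k-1})\ge\ell(v^k)-|\eta_k|V(v^k)-\omega_{k-1}\ell(e_1).$$

These weights $\omega_{k-1}$ sum to at most $1/4$. Hence $\ell(v^0)\ge\frac12\ell(e_1)-65\sqrt{nS}$. With the third inequality in (11),

$$\frac R{160\sqrt{s+h}}\le65\sqrt{nS}+\sqrt{NR}\,\|v^0\|_1\lesssim\sqrt{N(n+R)}\,\Big(\frac SN+\|v^0\|_1^2\Big)^{1/2}.$$

Square this, use $R/(s+h)\gtrsim\min\{R/s,\sqrt{n/m}\}$, and insert the result in (10). □

### A.4 Proof of Theorem 2

The rates satisfy $\lambda_j\asymp w_j$. From (3) and $\sum_{j\ge1}(M+j)^{-3/2}\le2/\sqrt M$, we get

$$R\lesssim N,\qquad\min_j\lambda_j\gtrsim\frac MN,\qquad r_j\gtrsim\frac{N\sqrt M}{(M+j)^{3/2}}.\tag{12}$$

Moreover, $r_i\lesssim r_j$ for $i\ge j$, and $r_i\gtrsim r_j$ for $j\le i\le2j+M$. Both schedules have $0<\eta_k\le\eta_0$. We take $c_0\le1/(3\kappa)$, so that $\eta_k\lambda_j\le\eta_k/\Delta_j\le1/3$ and Lemma 4(e) applies.

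**Step 1: the effect of the taper.** We claim that

$$W(e_1)\lesssim\sqrt M,\qquad W(e_j-e_{j+1})\lesssim1\quad(1\le j\le N).\tag{13}$$

For $i\ge j$, the function $u\mapsto\lambda_i(P_ue_j)_i$ on $[0,\infty)$ is the density of $\sum_{l=j}^ir_lE_l$. Its Fourier transform is

$$F_{ji}(\xi)=\prod_{l=j}^i(1+\mathrm ir_l\xi)^{-1}.$$

At least $k_{ji}=\min\{i-j+1,M+j\}$ factors have $r_l\gtrsim r_j$. Hence $|F_{ji}|^2\le(1+cr_j^2\xi^2)^{-k_{ji}}$ for a constant $c>0$. For $x\ge0$, Bernoulli's inequality gives $(1+x)^k\ge1+kx$ when $k\ge1$, and $(1+x)^k\ge(1+kx/2)^2$ when $k\ge2$. Therefore

$$\int|F_{ji}|^2\,d\xi\lesssim\frac1{r_jk_{ji}^{1/2}}\quad(i\ge j),\qquad\int r_j^2\xi^2|F_{ji}|^2\,d\xi\lesssim\frac1{r_jk_{ji}^{3/2}}\quad(i>j).$$

We have $W(v)=\sum_ir_i\int_0^\infty\{\lambda_i(P_uv)_i\}^2du$. Plancherel's theorem and (12) give

$$W(e_1)\lesssim\sum_i\frac{r_i}{r_1k_{1i}^{1/2}}\lesssim\sum_{i\le M+1}i^{-1/2}+\frac R{r_1\sqrt M}\lesssim\sqrt M.$$

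For $v=e_j-e_{j+1}$, coordinates $i<j$ contribute nothing and coordinate $j$ contributes $1/2$. For $i>j$ the transform is $F_{ji}-F_{j+1,i}=-\mathrm ir_j\xi F_{ji}$. Hence

$$W(e_j-e_{j+1})\lesssim1+\sum_{i>j}\frac{r_i}{r_jk_{ji}^{3/2}}\lesssim1+\sum_{i>j}(i-j+1)^{-3/2}+\frac R{r_j(M+j)^{3/2}}\lesssim1.$$

**Step 2: the gradient noise stays small.** Let $\tilde q$ follow (7) with the same draws as $q$, from $\tilde q(0)=0$. Put $\tilde d_j=\tilde q_j-\tilde q_{j+1}$ and

$$\Xi=\max_{j\le N,\ k\le n}\mathbb E\big\{3\tilde d_j(k)^2+\sigma_j^2(1+\tilde q_{j+1}(k))^2\big\}<\infty.$$

Fix $j$ and $k$, and define $\tilde v^k=e_j-e_{j+1}$ and $\tilde v^{l-1}=(I-\eta_lA)\tilde v^l$. Then $\tilde d_j(k)=\sum_{l\le k}\langle\tilde v^l,\tilde\zeta_l\rangle$, where the $\tilde\zeta_l$ are the martingale differences of $\tilde q$. Summing Lemma 4(e) gives $\sum_l\eta_lV(\tilde v^l)^2\le2W(e_j-e_{j+1})$. By (8) and (13),

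$$\mathbb E\tilde d_j(k)^2\le\kappa N\Xi\cdot2\eta_0W(e_j-e_{j+1})\le Cc_0\Xi,$$

where $C$ does not depend on $c_0$.

The variable $\tilde q_{j+1}=\sum_{i>j}\tilde d_i$ has mean zero and second moment at most $N^2Cc_0\Xi$. Because $\sigma_j\lesssim1/N$, it follows that $\Xi\le C'N^{-2}+C'c_0\Xi$, with $C'$ independent of $c_0$. We now fix $c_0$ so that also $C'c_0\le1/2$. Then $\Xi\lesssim N^{-2}$, and (8) gives

$$\mathbb E\Big(\sum_k\omega_k\tilde q_1(k)\Big)^2=\sum_k\mathbb E\langle v^k,\tilde\zeta_k\rangle^2\lesssim\frac SN.\tag{14}$$

**Step 3: the initial error is forgotten.** Let $y=q-\tilde q$. If update $k$ trains link $j$, put $\alpha=\eta_k/\Delta_j\le1/3$. By (7), the new value of $y_j$ has conditional second moment

$$y_j^2-2\alpha y_j(y_j-y_{j+1})+\alpha^2\{3(y_j-y_{j+1})^2+\sigma_j^2y_{j+1}^2\}\le(1-\alpha)y_j^2+\alpha(1+\sigma_j^2)y_{j+1}^2.$$

Here we used $2y_j(y_j-y_{j+1})=y_j^2-y_{j+1}^2+(y_j-y_{j+1})^2$. Thus $Y_j(k)=\mathbb Ey_j(k)^2$ satisfies

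$$Y_j(k)\le(1-\eta_k\lambda_j)Y_j(k-1)+\eta_k\lambda_j(1+\sigma_j^2)Y_{j+1}(k-1).$$

Put $\gamma=\frac12\min_j\lambda_j$ and $\psi_j=\prod_{i=j}^N(1+\sigma_i^2)/(1-\gamma r_i)$. Because $\gamma r_i\le1/2$, we have $1\le\psi_j\lesssim e^{2\gamma R}$. Substituting $\psi$ for $Y(k-1)$ on the right gives exactly $(1-\gamma\eta_k)\psi_j$. The coefficients are nonnegative and $Y_j(0)\lesssim1$, so induction yields

$$Y_1(k)\lesssim\exp\Big\{\gamma\Big(2R-\sum_{l=1}^k\eta_l\Big)\Big\}.$$

For $k\ge n/2$ the sum is at least $c_0n/(2N)$. By (12), if $c_1$ is small enough and $N^2\le c_1n$, then $Y_1(k)\lesssim e^{-c_1Mn/N^2}$. Both outputs use only iterates with $k\ge n/2$. Together with (14) and $b\lesssim1/N$, this gives

$$\mathcal E\lesssim\frac1{N^2}+\frac SN+e^{-c_1Mn/N^2}.\tag{15}$$

**Step 4: the two schedules.** Let $n'=n$ in (i) and $n'=n-m'$ in (ii). For $1\le k\le n'$ we have $v^{k-1}=(I-\eta_kA)v^k$. Parts (e) and (b) of Lemma 4 give

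$$W(v^{k-1})\le\Big(1-\frac{\eta_k}{4R}\Big)W(v^k)-\frac{\eta_k}4V(v^k)^2.$$

The schedule (4) satisfies $\eta_{k-1}(1-\eta_k/(4R))\le\eta_k\le\eta_{k-1}$. Multiplying by $\eta_{k-1}$ therefore gives

$$\tfrac14\eta_k^2V(v^k)^2\le\eta_kW(v^k)-\eta_{k-1}W(v^{k-1}).$$

Because $n\ge16$, we have $n'-\lceil n/2\rceil\ge n/8$. Summing, we obtain

$$\sum_{k\le n'}\eta_k^2V(v^k)^2\le4\eta_{n'}W(v^{n'})\lesssim\frac Nn\,W(v^{n'}).\tag{16}$$

In (i), $v^n=e_1$. By (13), $S\lesssim N\sqrt M/n$, and (15) proves the claim.

In (ii), for $k\ge n'$,

$$v^k=\frac1{m'}\sum_{l=\max\{k,n'+1\}}^n(I-\eta_0A)^{l-k}e_1.$$

The matrix $I-\eta_0A$ is nonnegative with column sums at most 1, and

$$\sum_{l\ge0}(I-\eta_0A)^le_1=(\eta_0A)^{-1}e_1=r/\eta_0.$$

Hence $0\le\lambda_jv_j^k\le1/(m'\eta_0)$ and $\|v^k\|_1\le1$, so $V(v^k)^2\le1/(m'\eta_0)$. The last $m'$ updates therefore contribute at most $\eta_0$ to $S$. By (16) and Lemma 4(b), the earlier updates contribute $\lesssim NR/(nm'\eta_0)$. Thus $S\lesssim1/N+N^3/(nm)$, and (15) proves the claim. □

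### A.5 Proof of Theorem 3

**Lower bound.** The right side of (6) is at most $n^{-1/2}$, so we may assume that $\mathcal E\le n^{-1/2}$. The first bound of Theorem 1, with $1-x\ge e^{-2x}$ on $[0,1/2]$, then gives $\min_jp_j\ge(\log n)/(4n)$. Hence all rates are positive, $N\lesssim n$, and

$$\lambda_{\min}:=\min_j\lambda_j\gtrsim\frac{N\log n}n.$$

By the Cauchy–Schwarz inequality, $R\ge(\sum_j\sqrt{\Delta_j})^2\gtrsim N$. Therefore $R/\{N(n+R)\}\gtrsim1/(n+N)\gtrsim1/n$. Also $s^2\le R/\lambda_{\min}$, so $R/s\gtrsim\sqrt{N\lambda_{\min}}$. Now (5) gives

$$\mathcal E\gtrsim\frac1{N^2}+\min\Big\{\frac{\sqrt{N\lambda_{\min}}}n,\ \frac1{\sqrt{nm}}\Big\}.$$

If the second entry is the minimum, we are done. Otherwise both $\mathcal E\gtrsim N^{-2}$ and $\mathcal E^2\gtrsim N\lambda_{\min}/n^2$ hold. The two lower bounds on $\lambda_{\min}$ give

$$\mathcal E^5\gtrsim\frac1{N^2}\Big(\frac{N\mu}{n^2}\Big)^2=\frac{\mu^2}{n^4},\qquad\mathcal E^3\gtrsim\frac1{N^2}\cdot\frac{N^2\log n}{n^3}=\frac{\log n}{n^3}.$$

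Together they bound $\mathcal E$ below by a constant times the first entry of (6).

**Upper bound.** Use equally spaced levels on $[0,T']$ and the flat path $p_j=\Delta_j/T'$. After tapering, all rates are at least $M/(NT')$. Let $\epsilon$ be the first entry of (6), and put

$$N=\big\lfloor\sqrt{c_1/\epsilon}\big\rfloor,\qquad M=\max\{\mu T'N,(\log n)^{2/3}\}.$$

For large $n$ we have $N\gtrsim n^{2/5}$, $1\le M\le N$ and $N^2\le c_1n$, and all rates are at least $\mu$. Each term in Theorem 2(i) is $\lesssim\epsilon$:

- The choice of $N$ gives $N^{-2}\lesssim\epsilon$.
- We have $\sqrt M/n\lesssim\sqrt\mu\,\epsilon^{-1/4}/n+(\log n)^{1/3}/n\lesssim\epsilon$, because $\epsilon^{5/4}\ge\sqrt\mu/n$.
- We have $c_1Mn/N^2\ge(\log n)^{2/3}n\epsilon\ge\log n$, so the exponential term is at most $1/n$.

The last iterate has window $m$ for every $m$, and hence $\mathcal E^*\lesssim\epsilon$.

For the second entry of (6), take $M=N=\lfloor\sqrt{c_1}\,(nm)^{1/4}\rfloor$. All rates equal $1/T'\ge\mu$, and $N^2\le c_1n$. Theorem 2(ii) gives

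$$\mathcal E^*\lesssim(nm)^{-1/2}+e^{-\sqrt{c_1n}}\lesssim(nm)^{-1/2}.\qquad\square$$
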